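\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathbb S}
\newcommand{\OPS}{\mathrm{OPS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title{Extrinsic MANOVA Without Nonfocality:\\ Sharp and Near-Sharp Null Bounds under Unequal Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
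\begin{document}
\maketitle

\begin{abstract}
Multisample tests for extrinsic means of directions and oriented projective shapes are calibrated under nonfocality, the assumption that no population resultant vanishes, and they can lose their level when resultants are small. We remove this assumption for $g$ independent groups on a product of $q$ spheres $\Ss^m$, allowing arbitrary unequal positive-definite ambient covariances. The statistic is the squared Mahalanobis distance from the ambient sample means to the null hypothesis. Put $N=q(m+1)$, and let $\Xi_0$ be chi-square with $(N-1)(g-1)+\mathrm{Bin}(g-1,1/2)$ degrees of freedom. In the Gaussian model with known covariances, $\Xi_0$ is the exact least favorable null law, at every level, for any number of groups on the circle or on $\Ss^2$, and for at most three groups on any $(\Ss^m)^q$. On $\Ss^3$, the least favorable law lies between $\Xi_0$ and a mixture with half a degree of freedom more on average. For all $g,m,q$, the least favorable critical value exceeds that of $\Xi_0$ by at most a constant depending only on the level. The bounds hold asymptotically for nonparametric samples with estimated covariances, uniformly over distributions with bounded standardized fourth moments, and the test detects antipodal means. Whether $\Xi_0$ is exact for arbitrary covariances when $\min(N,g)\ge4$ is left open.
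\end{abstract}

\section{Introduction}
Once a signed projective frame is fixed, the oriented projective shape (OPS) of labeled landmarks in $\R^m$ is a point of $(\Ss^m)^q$, with one factor for each landmark outside the frame. The case $q=1$ is also the setting of directional statistics. For $m=3$, Alamoudi, Paige and Patrangenaru \cite{APP} test equality of $g$ extrinsic means by a covariance-weighted statistic with null limit $\chi^2_{3q(g-1)}$. As is usual in extrinsic large-sample theory \cite{BhPa}, they assume nonfocality: every population resultant is positive. The convergence is not uniform under this assumption. We exhibit nonfocal null populations along which their nominal $5\%$ test rejects with limiting probability above $0.36$. They also point out that tangent coordinates can miss antipodal means \cite[Remark~4.3]{APP}.

Our aim is to find what replaces the chi-square law when nothing is assumed about the resultants. We use the squared Mahalanobis distance to the null hypothesis, which agrees to first order with the statistic of \cite{APP} at a fixed nonfocal null with positive-definite ambient covariances. Let $N=q(m+1)$ and $\nu=(N-1)(g-1)$, and let $\Xi_0$ be chi-square with $\nu+\mathrm{Bin}(g-1,1/2)$ degrees of freedom. Theorem~\ref{thm:main} and Corollary~\ref{cor:critical} concern the Gaussian model with known covariances, and the worst case over all null means and all positive-definite group covariances. They show the following.
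\begin{enumerate}
\item The worst-case law is exactly $\Xi_0$ when $\min(N,g)\le3$. This covers any number of groups on $\Ss^1$ or $\Ss^2$, and two or three groups with any number of dependent landmarks.
\item On $\Ss^3$, for every $g$, it lies between $\Xi_0$ and the law obtained by replacing one of the $g-1$ Bernoulli degrees of freedom by a full one.
\item For all $g,m,q$, the worst-case critical value is at least that of $\Xi_0$ and exceeds it by at most a constant depending only on the level.
\end{enumerate}
The law $\Xi_0$ is also exact for all $g$ and $m$ if $q\le3$ and radial and tangential components are uncorrelated. In comparison, the usual limit $\chi^2_{mq(g-1)}$ falls short of $\Xi_0$ by $(q-\frac12)(g-1)$ degrees of freedom on average. The elementary bound $\chi^2_{N(g-1)}$, obtained by fixing the true ratios of the resultants, overshoots by $(g-1)/2$. Theorem~\ref{thm:uniform} transfers the results to nonparametric samples, asymptotically and under a fourth-moment bound.

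The closest precedent is the test of Gail and Simon \cite{GaSi} that $g$ independent normal means have a common sign; see also \cite{MMS}. Their least favorable law is the case $N=1$ of $\Xi_0$, where there is no continuous direction to estimate and unequal variances can be scaled away. For vectors, chi-square bounds at all signal strengths are known for the unsigned hypothesis of proportional means when the covariance is common to the groups \cite{KaZh} or has Kronecker structure \cite{GKMC,GKM}. The bounds of \cite{AnMi} allow general covariances but use a bound on curvature, which our null set does not have. Two-step methods \cite{And} give uniformly valid tests in general moment models by changing the statistic. On spheres, \cite{PaVe} treats one rotationally symmetric sample near uniformity, and \cite{HoKe} gives conservative one-sample confidence sets. None of these works determines the multisample null law for directions with unequal covariances.

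The proof writes each Gaussian group as a mixture of centered Gaussians and Gaussians confined to an affine chart. Decomposing a Gaussian measure so that the centers stay on a given set is an idea taken from stochastic localization \cite{El}, as used by Klartag \cite{Kl} for complex-analytic sets. The groups confined to charts lead to a curved regression problem. We show that its model contains, at every distance from the truth, a topological sphere whose antipodal points make an obtuse angle. Classical spherical symmetrization, the Borsuk--Ulam theorem, and an inequality of Gordon \cite{Go} turn this into bounds that do not involve curvature.

\section{The Null Cone and a Distance Statistic}
\subsection{Equality of Extrinsic Means}
Let $m,q\ge1$, $g\ge2$, and $\mathcal M=(\Ss^m)^q\subset\R^N$. For $a=1,\ldots,g$, let $Y_{a,1},\ldots,Y_{a,n_a}$ be i.i.d.\ with distribution $Q_a$ on $\mathcal M$, the groups being independent. Write $\mu_a=(\mu_a^1,\ldots,\mu_a^q)$ and $\Sigma_a$ for the ambient mean and covariance, $\bar Y_a$ and $S_a$ for their sample versions, and $\rho_a^s=\norm{\mu_a^s}$ for the resultants. For $v=(v^1,\ldots,v^q)\in\mathcal M$, define the convex cone
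\[
 K_v=\{(t^1v^1,\ldots,t^qv^q):t^1,\ldots,t^q\ge0\}.
\]
The point $v$ minimizes $E\norm{Y_{a,1}-v}^2$ over $\mathcal M$ exactly when $\mu_a\in K_v$. Hence the populations share an extrinsic mean if and only if
\begin{equation}\label{eq:null}
 H_0:\quad \mu_1,\ldots,\mu_g\in K_v\quad\text{for some }v\in\mathcal M.
\end{equation}
When all resultants are positive, this is the hypothesis of \cite{APP}. Let $\mathcal C\subset\R^{Ng}$ be the closed cone of all $\mu=(\mu_1,\ldots,\mu_g)$ satisfying \eqref{eq:null}.

For a positive-definite matrix $\Gamma$, put $\norm{x}_\Gamma^2=x^\top\Gamma^{-1}x$, and let $\dist_\Gamma$ be the associated distance. Define
\begin{equation}\label{eq:L}
 L(x,\Sigma)=\min_{v\in\mathcal M}\sum_{a=1}^g\dist^2_{\Sigma_a}(x_a,K_v),\qquad
 \boxed{L_n=\min_{v\in\mathcal M}\sum_{a=1}^g n_a\dist^2_{S_a}(\bar Y_a,K_v)},
\end{equation}
with $L_n=0$ if some $S_a$ is singular. The minima exist because $\dist_\Gamma(x,K_v)$ is jointly continuous in $(x,\Gamma,v)$. For independent $X_a\sim\mathcal N_N(\mu_a,\Sigma_a)$ with known covariances, $L(X,\Sigma)$ is the likelihood ratio statistic for $H_0$.

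Call a null parameter \emph{radially aligned} if, for some $v$ as in \eqref{eq:null}, every $\Sigma_a$ maps the linear span of $K_v$ into itself. This says that radial and tangential components at $v$ are uncorrelated, and it leaves the tangential covariances unrestricted. It holds when each $Q_a$ is invariant under the geodesic reflection $y^s\mapsto2(v^{s\top}y^s)v^s-y^s$, applied to all factors at once.

\subsection{Relation to the Covariance-Weighted Statistic}
Let $m=3$, and let $F(v)$ be the $4q\times3q$ orthonormal quaternion tangent frame at $v$. Let $\widehat v_a$ be the blockwise normalization of $\bar Y_a$, with differential $\widehat A_a$, and let $\widehat v$ be the blockwise normalization of $\sum_an_a\widehat v_a$. The statistic of \cite{APP} is
\[
 T_n^{\OPS}=\min_{c\in\R^{3q}}\sum_an_a(u_a-c)^\top G_a^{-1}(u_a-c),
\]
where $u_a=F(\widehat v)^\top\widehat v_a$ and $G_a=F(\widehat v)^\top\widehat A_aS_a\widehat A_a^\top F(\widehat v)$.

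\begin{proposition}[Pointwise agreement and nonuniformity]\label{prop:compare}
Let $m=3$.
\begin{enumerate}
\item[(a)] For fixed null populations with positive resultants and positive-definite $\Sigma_a$, and with positive limiting sample proportions, $L_n-T_n^{\OPS}\to0$ in probability.
\item[(b)] For $g=2$ and $q=1$, there is a sequence of nonfocal null populations along which the $5\%$ chi-square test based on $T_n^{\OPS}$ rejects with limiting probability greater than $0.36$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Put $M_a=\diag\bigl(F(v^s)^\top/\rho_a^s\bigr)_{s=1}^q$. Near $\mu$, the cone $\mathcal C$ is a smooth manifold with tangent space $\{h:M_1h_1=\cdots=M_gh_g\}$. Replacing $\mathcal C$ by its tangent space and $S_a$ by $\Sigma_a$ changes $L_n$ by $o_p(1)$. Minimizing over $h_a$ subject to $M_ah_a=c$ gives
\[
 L_n=\min_c\sum_an_a(x_a-c)^\top(M_a\Sigma_aM_a^\top)^{-1}(x_a-c)+o_p(1),\qquad x_a=M_a(\bar Y_a-\mu_a).
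\]
The delta method gives the same expansion for $T_n^{\OPS}$, as in the proof of \cite[Theorem~4.1]{APP}.

(b) Let $n_1=n_2=n$, let $\mathcal U$ be uniform on $\Ss^3$, and take $Q_1=\frac12\delta_v+\frac12\mathcal U$ and $Q_2=n^{-2}\delta_v+(1-n^{-2})\mathcal U$. Both have extrinsic mean $v$. Replacing $Q_2$ by $\mathcal U$ changes probabilities by at most $1/n$. After this replacement, $\widehat v_1\to v$, $G_1/n\to0$, $S_2\to I_4/4$, and $(4n\norm{\bar Y_2}^2,\widehat v_2)$ converges in law to an independent pair $V\sim\chi_4^2$, $U\sim\mathcal U$.

Let $\psi$ be the angle between $U$ and $v$. In the limit, $\widehat v$ is their bisector, so $u_1-u_2$ has length $2\sin(\psi/2)$. This vector is an eigenvector of the limit $F^\top(I_4-UU^\top)F/V$ of $G_2/n$, with eigenvalue $\cos^2(\psi/2)/V$. Since $T_n^{\OPS}=(u_1-u_2)^\top(G_1/n+G_2/n)^{-1}(u_1-u_2)$, its limit law is that of $4V\tan^2(\psi/2)$. The critical value is below $8$, and $P(\psi\ge\pi/2,\ V>2)=\exp(-1)>0.36$.
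\end{proof}

\section{Gaussian Distance to Obtuse Sets}
Write $U\lest V$ if $P(U>x)\le P(V>x)$ for all $x$. Throughout, $B_r$ is a $\mathrm{Bin}(r,1/2)$ variable, and a chi-square symbol with a random index denotes the corresponding mixture. In this section $Z\sim\mathcal N_d(0,I_d)$. Conditioning on the signs of its coordinates gives
\begin{equation}\label{eq:orthant}
 \dist^2\bigl(Z,\ [0,\infty)^r\times\{0\}^{d-r}\bigr)\sim\chi^2_{d-r+B_r}.
\end{equation}

For $k\ge1$, call $\mathcal S\subset\R^d$ \emph{$k$-obtuse} if $0\in\mathcal S$ and, for every $R>0$, there is a continuous map $f_R:\Ss^{k-1}\to\Ss^{d-1}$ such that
\begin{equation}\label{eq:obtuse}
 Rf_R(\theta)\in\mathcal S,\qquad f_R(\theta)^\top f_R(-\theta)\le0\qquad\text{for all }\theta\in\Ss^{k-1}.
\end{equation}
Any set containing $0$ is called $0$-obtuse. The property is preserved when $\R^d$ is embedded in a larger Euclidean space. The next two propositions compare such a set with a $k$-dimensional orthant.

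\begin{proposition}[Exact comparison]\label{prop:exact}
If $\mathcal S\subset\R^d$ is $k$-obtuse and $k'=\min(k,2)$, then $\dist^2(Z,\mathcal S)\lest\chi^2_{d-k'+B_{k'}}$.
\end{proposition}
\begin{proof}
The case $k=0$ is immediate. Otherwise, let $O$ be a $k'$-dimensional orthant and fix $r>0$. By \eqref{eq:orthant}, it suffices to show that $\dist(Z,\mathcal S)\le r$ is at least as likely as $\dist(Z,O)\le r$, conditionally on $\norm Z=\rho$. Both events are certain if $\rho\le r$.

If $\rho>r$, put $R=(\rho^2-r^2)^{1/2}$. For unit vectors $u$ and $y$,
\[
 \norm{\rho u-Ry}\le r\iff u^\top y\ge R/\rho\iff\dist\bigl(\rho u,[0,\infty)y\bigr)\le r.
\]
Let $C(y)=\{u\in\Ss^{d-1}:u^\top y\ge R/\rho\}$ and $\Lambda=f_R(\Ss^{k-1})$. It is now enough to show that $\bigcup_{y\in\Lambda}C(y)$ has at least the spherical measure of $\bigcup_{y\in O\cap\Ss^{d-1}}C(y)$. For $k=1$ the second union is a single cap, and the claim is clear.

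For $k\ge2$, the set $\Lambda$ is connected. Fix $y_1\in\Lambda$. By \eqref{eq:obtuse}, $\Lambda$ contains a point whose inner product with $y_1$ is nonpositive. Thus, for every $h\in[0,1]$, it contains a point
\[
 y_h=hy_1+\sqrt{1-h^2}\,\omega_h,\qquad \omega_h\perp y_1,\quad\norm{\omega_h}=1.
\]
After a rotation, $O\cap\Ss^{d-1}$ consists of the points $y_h'=hy_1+\sqrt{1-h^2}\,\omega$, $0\le h\le1$, with one fixed unit vector $\omega\perp y_1$. On a latitude $\{u:u^\top y_1=s\}$, the traces of the sets $C(y_h')$ are caps with the common axis $\omega$, possibly empty or full. They are nested, so the measure of their union is the supremum of their measures. The trace of $C(y_h)$ is congruent to that of $C(y_h')$. Hence the union of the $C(y_h)$ has at least the same measure on every latitude, and integration over $s$ completes the proof.
\end{proof}

For larger $k$ we use Gordon's inequality \cite[Corollary~1.2]{Go}. It states that if $T\subset\Ss^{d-1}$ is compact and $G$ is an $l\times d$ matrix of independent standard normal entries, then
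\begin{equation}\label{eq:gordon}
 E\min_{u\in T}\norm{Gu}\ge E\chi_l-E\max_{u\in T}Z^\top u .
\end{equation}

\begin{proposition}[Comparison in all dimensions]\label{prop:approx}
There is an absolute constant $C$ such that, if $\mathcal S\subset\R^d$ is $k$-obtuse and $d\ge\max(k^2,1)$, then
\[
 P\{\dist^2(Z,\mathcal S)>x\}\le P(\chi^2_{d-k+B_k}>x)+Cd^{-1/2}\qquad\text{for all }x.
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:exact}, we may assume $k\ge3$. Put $R=\sqrt{(k-2)/2}$, $f=f_R$, and $h(z)=\max_\theta z^\top f(\theta)$. The vector $f(\theta)-f(-\theta)$ has length at least $\sqrt2$, and its normalization $o(\theta)$ is continuous and odd. For every $(k-1)\times d$ matrix $G$, the Borsuk--Ulam theorem gives a zero of $\theta\mapsto Go(\theta)$. Therefore \eqref{eq:gordon} and the bound $\var\chi_l\le1$ yield
\[
 E\max_\theta Z^\top o(\theta)\ge E\chi_{k-1}\ge\sqrt{k-2}.
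\]
This maximum is nonnegative, so $h(Z)+h(-Z)\ge\sqrt2\max_\theta Z^\top o(\theta)$. Taking expectations gives $Eh(Z)\ge R$.

Write $Z=\rho U$, with $U$ uniform on $\Ss^{d-1}$ and independent of $\rho\sim\chi_d$. Since $E\rho\le\sqrt d$, we have $Eh(U)\ge R/\sqrt d$. Define
\[
 a_0=R^2/\sqrt d\le\tfrac12,\qquad A=a_0+R\{h(U)-Eh(U)\}\le Rh(U).
\]
The function $h$ is $1$-Lipschitz, so the Poincar\'e inequality on the sphere gives $\var A\le R^2/(d-1)\le d^{-1/2}$. Moreover,
\begin{equation}\label{eq:major}
 \dist^2(Z,\mathcal S)\le\rho^2-2\rho Rh(U)+R^2\le(\rho-A)^2+R^2 .
\end{equation}

Let $\approx$ mean that two laws have Kolmogorov distance at most an absolute constant times $d^{-1/2}$, and let $\xi$ be standard normal and independent of $A$. For $b\ge\sqrt d/2$,
\begin{equation}\label{eq:square}
 (b+\xi/\sqrt2)^2\approx\mathcal N(b^2,2b^2),
\end{equation}
because subtracting $b^2$ and dividing by $\sqrt2\,b$ leaves $\xi+\xi^2/(2\sqrt2\,b)$. The Berry--Esseen theorem for $\rho^2$ and \eqref{eq:square} give $\rho\approx\sqrt d+\xi/\sqrt2$. Since $A$ is independent of $\rho$,
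\[
 \rho-A\approx\sqrt d+\xi/\sqrt2-A\approx\sqrt d-a_0+\xi/\sqrt2 .
\]
The second step is a Taylor expansion of the normal distribution function about $EA=a_0$, with expected remainder $O(\var A)$. Squaring at most doubles Kolmogorov distance. Apply \eqref{eq:square} with $b=\sqrt d-a_0$, for which $b^2+R^2=d-k/2+1+a_0^2$ and $b/\sqrt d=1+O(d^{-1/2})$. This gives
\[
 (\rho-A)^2+R^2\approx\mathcal N(d-k/2,\,2d).
\]
By \eqref{eq:orthant}, $\chi^2_{d-k+B_k}$ is a sum of $d$ independent variables with bounded third moments. Its mean is $d-k/2$ and its variance is $2d-3k/4$. As $k\le\sqrt d$, the Berry--Esseen theorem gives $\chi^2_{d-k+B_k}\approx\mathcal N(d-k/2,2d)$ as well. The result now follows from \eqref{eq:major}.
\end{proof}

\section{The Least Favorable Null Law}
\subsection{Groups Confined to Affine Charts}
Put $p=N-1$. We first study groups whose errors lie in affine hyperplanes that miss the origin. Let $J$ be a set of $j\ge1$ indices and let $v\in\R^N$. For $a\in J$, let $r_a>0$, let $\norm{\cdot}_a$ be a Euclidean norm on $\R^N$, and let $\ell_a$ be a linear form with $\ell_a(v)=1$. Suppose that
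\begin{equation}\label{eq:chart}
 X_a=r_av+E_a,\qquad a\in J,
\end{equation}
where the $E_a$ are independent and $E_a$ is standard Gaussian in $(\ker\ell_a,\norm{\cdot}_a)$. Call $w\in\R^N$ \emph{admissible} if $\ell_a(w)>0$ for all $a\in J$. The ray through such a $w$ meets the $a$th hyperplane at $r_aw/\ell_a(w)$. Define
\[
 L_J=\inf_{w\text{ admissible}}\ \sum_{a\in J}\norm{X_a-r_aw/\ell_a(w)}_a^2 .
\]

\begin{proposition}[Obtuse structure of the chart model]\label{prop:chart}
Suppose that the forms $\ell_a$, $a\in J$, span a space of dimension $k+1$. Conditionally on a suitable linear function of $(E_a)_{a\in J}$, we have $L_J\le\dist^2(Z,\mathcal S)$, where $Z$ is standard Gaussian in a space of dimension $p(j-1)+k$ and $\mathcal S$ is a fixed $k$-obtuse subset of that space.
\end{proposition}
\begin{proof}
Give $\mathcal E=\bigoplus_{a\in J}\ker\ell_a$ the squared norm $\sum_a\norm{\cdot}_a^2$. The space $\mathcal W=\bigcap_a\ker\ell_a$ has dimension $p-k$, and so does
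\[
 \mathcal L=\{(r_au)_{a\in J}:u\in\mathcal W\}\subset\mathcal E.
\]
Let $\Pi$ be the orthogonal projection of $\mathcal E$ onto $\mathcal H=\mathcal L^\perp$, which has dimension $p(j-1)+k$. Write $(E_a)=Z+(r_au_0)$ with $Z\in\mathcal H$ and $u_0\in\mathcal W$. Then $Z$ is standard Gaussian in $\mathcal H$ and independent of $u_0$. Condition on $u_0$ and set $v'=v+u_0$, so that $X_a=r_av'+Z_a$ and $\ell_a(v')=1$.

Let $\mathcal S$ be the set of $y\in\mathcal H$ for which some admissible $w$ satisfies
\begin{equation}\label{eq:fit}
 \ell_a(w)(r_av'+y_a)=r_aw\qquad\text{for all }a\in J.
\end{equation}
Then $L_J\le\dist^2(Z,\mathcal S)$, and $w=v'$ shows that $0\in\mathcal S$. This settles the case $k=0$.

For $k\ge1$, the range of $w\mapsto(\ell_a(w))_{a\in J}$ has dimension $k+1$ and contains $(1,\ldots,1)$. Its vectors $\theta$ with $\sum_a\theta_a=0$ therefore form a space $\Theta$ of dimension $k$. Choose $w_\theta$ depending linearly on $\theta\in\Theta$, with $\ell_a(w_\theta)=\theta_a$. Let $D_\theta$ be the self-adjoint operator on $\mathcal E$ that multiplies the $a$th summand by $\theta_a$, and put
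\[
 C_\theta=\Pi D_\theta|_{\mathcal H},\qquad \beta_\theta=\bigl(r_a(w_\theta-\theta_av')\bigr)_{a\in J}\in\mathcal E .
\]
A unit vector $\theta\in\Theta$ has entries of both signs. Hence $I_\theta=\{t:1+t\theta_a>0\text{ for all }a\}$ is a bounded open interval containing $0$. On this interval $I+tC_\theta$ is positive definite, and we define
\[
 y(\theta,t)=t(I+tC_\theta)^{-1}\Pi\beta_\theta .
\]

First, $y=y(\theta,t)$ belongs to $\mathcal S$. Indeed, $\Pi$ annihilates $(I+tD_\theta)y-t\beta_\theta$, so this vector equals $(r_au)$ for some $u\in\mathcal W$. The point $w=v'+tw_\theta+u$ has $\ell_a(w)=1+t\theta_a>0$, and
\[
 (1+t\theta_a)(r_av'+y_a)=(1+t\theta_a)r_av'+tr_a(w_\theta-\theta_av')+r_au=r_aw .
\]

Second, $y(\theta,t)$ is unbounded as $t\uparrow\sup I_\theta$. In that limit $\ell_a(w)\to0$ for some $a$. If $y$ stayed bounded, \eqref{eq:fit} would force $w\to0$, whereas $\sum_a\ell_a(w)=j$ for every $t$.

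Third, take an orthonormal eigenbasis of $C_\theta$, with eigenvalues $c_i$, and let $b_i$ be the coordinates of $\Pi\beta_\theta$. The coordinates of $y(\theta,t)$ are
\[
 \frac{tb_i}{1+tc_i},\qquad\text{with }1+tc_i>0.
\]
They are not all zero, by the second point. Hence $\norm{y(\theta,t)}$ increases strictly from $0$ to $\infty$ on $[0,\sup I_\theta)$. The same formula shows that $\langle y(\theta,t),y(\theta,t')\rangle\le0$ whenever $t'<0<t$ in $I_\theta$.

For $R>0$, let $t_R(\theta)$ be the unique positive solution of $\norm{y(\theta,t)}=R$. It is continuous in $\theta$, because $\norm{y}$ is jointly continuous on the open set $\{(\theta,t):t\in I_\theta\}$ and strictly increasing in $t>0$. Put $f_R(\theta)=y(\theta,t_R(\theta))/R$. Since $y(-\theta,t)=y(\theta,-t)$, the map $f_R$ satisfies \eqref{eq:obtuse} on the unit sphere of $\Theta$.
\end{proof}

\subsection{Arbitrary Gaussian Groups}
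Recall that $\nu=(N-1)(g-1)$. For integers $0\le e\le g-1$, let
\[
 \Xi_e\sim\chi^2_{\nu+e+B_{g-1-e}}.
\]
These laws increase stochastically with $e$, and each step adds half a degree of freedom on average. For independent $X_a\sim\mathcal N_N(\mu_a,\Sigma_a)$, define the least favorable tail
\[
 \pi(x)=\sup P\{L(X,\Sigma)>x\},
\]
where the supremum is over all $\mu\in\mathcal C$ and all positive-definite $\Sigma_1,\ldots,\Sigma_g$.

\begin{theorem}[MANOVA null law without nonfocality]\label{thm:main}
Let $e=\max\{\min(N,g)-3,0\}$. There is an absolute constant $C$ such that, for every $x\ge0$,
\begin{equation}\label{eq:main}
 P(\Xi_0>x)\le\pi(x)\le\bar\pi(x):=\min\bigl\{P(\Xi_e>x),\ P(\Xi_0>x)+C\nu^{-1/2}\bigr\}.
\end{equation}
In particular, $\pi(x)=P(\Xi_0>x)$ if $\min(N,g)\le3$. If the supremum is restricted to radially aligned parameters, \eqref{eq:main} holds with $e=\max\{\min(q,g)-3,0\}$.
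\end{theorem}
\begin{proof}
\emph{Step 1: reduction to a common mean.} Write $\mu_a^s=\rho_a^sv^s$. For fixed $v$ and covariances, $P(L>x)$ is continuous in the resultants. In proving the upper bound we may therefore assume that all of them are positive. Let $D_a=\diag(\rho_a^1I_{m+1},\ldots,\rho_a^qI_{m+1})$. For every $w\in\R^N$ and $t_1,\ldots,t_g\ge0$, the tuple $(t_aD_aw)_a$ lies in $\mathcal C$. Replacing $X_a$ by $D_a^{-1}X_a$ and $\Sigma_a$ by $D_a^{-1}\Sigma_aD_a^{-1}$, it suffices to bound
\[
 L'=\inf_{w\ne0}\sum_{a=1}^g\dist^2_{\Sigma_a}\bigl(X_a,[0,\infty)w\bigr),\qquad X_a\sim\mathcal N_N(v,\Sigma_a).
\]
This change preserves radial alignment.

\emph{Step 2: stopping the radial components.} Put $\sigma_a^2=1/(v^\top\Sigma_a^{-1}v)$ and $\ell_a(x)=\sigma_a^2v^\top\Sigma_a^{-1}x$. Then $X_a=\ell_a(X_a)v+E_a$, where $E_a$ is standard Gaussian in $(\ker\ell_a,\norm{\cdot}_{\Sigma_a})$ and is independent of $\ell_a(X_a)\sim\mathcal N(1,\sigma_a^2)$. Realize $\ell_a(X_a)$ as $W_a(\sigma_a^2)$, where the $W_a$ are independent Brownian motions started at $1$ and independent of the $E_a$. Let $\tau_a$ be the first zero of $W_a$, and set
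\[
 J=\{a:\tau_a>\sigma_a^2\},\qquad j=|J|.
\]
Condition on every $W_a$ up to time $\min(\tau_a,\sigma_a^2)$. The groups remain independent. For $a\in J$, the vector $X_a$ has the form \eqref{eq:chart} with $r_a=W_a(\sigma_a^2)>0$. For $a\notin J$, almost surely $\tau_a<\sigma_a^2$, and the strong Markov property gives
\[
 X_a\sim\mathcal N_N(0,\Gamma_a),\qquad 0\prec\Gamma_a=\Sigma_a-\tau_avv^\top\preceq\Sigma_a .
\]
By \eqref{eq:orthant}, for such $a$ and each fixed $w\ne0$,
\begin{equation}\label{eq:centered}
 \dist^2_{\Sigma_a}\bigl(X_a,[0,\infty)w\bigr)\le\dist^2_{\Gamma_a}\bigl(X_a,[0,\infty)w\bigr)\sim\chi^2_{p+B_1}.
\end{equation}
The last law does not depend on $w$. We prove the upper bounds under this conditioning; averaging then gives them unconditionally.

\emph{Step 3: counting degrees of freedom.} If $J$ is empty, condition also on $X_1$ and take $w=X_1$. The first group contributes zero, and \eqref{eq:centered} gives $L'\lest\Xi_0$.

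Suppose that $j\ge1$, and let $k+1$ be the dimension of the span of $\{\ell_a:a\in J\}$. Condition on $(X_a)_{a\in J}$, and apply \eqref{eq:centered} along a sequence of admissible $w$ approaching the infimum $L_J$. This gives $L'\lest L_J+V$, where $V\sim\chi^2_{p(g-j)+B_{g-j}}$ is independent of $L_J$. Now apply Proposition~\ref{prop:chart}, condition on $B_{g-j}=b$, and represent $V$ by $p(g-j)+b$ additional Gaussian coordinates. Conditionally, $L_J+V$ is then at most $\dist^2(Z,\mathcal S)$, where $\mathcal S$ is $k$-obtuse and $Z$ is standard Gaussian in dimension
\[
 d=p(j-1)+k+p(g-j)+b=\nu+k+b .
\]

Let $k'=\min(k,2)$ and $e'=k-k'$. Proposition~\ref{prop:exact}, averaged over $b$, gives
\begin{equation}\label{eq:count}
 L'\lest\chi^2_{\nu+e'+B_{k'+g-j}}\lest\Xi_{e'},
\end{equation}
because $k\le j-1$ implies $k'+g-j\le g-1-e'$. In general $k+1\le\min(N,g)$. Under radial alignment, every $\Sigma_a^{-1}v$ lies in the span of $K_v$, so $k+1\le\min(q,g)$. In both cases $e'\le e$, which proves the first upper bound.

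Since $k\le p$ and $k\le g-1$, we also have $d\ge\nu\ge k^2$. Proposition~\ref{prop:approx}, averaged over $b$, gives
\[
 P(L'>x)\le P(\chi^2_{\nu+B_{k+g-j}}>x)+C\nu^{-1/2}\le P(\Xi_0>x)+C\nu^{-1/2}.
\]

\emph{Step 4: the lower bound.} Suppose that $\Sigma_1\to0$, that the blocks of $x_1$ converge to positive multiples of the $v^s$, and that $(x_a,\Sigma_a)\to(x_a^0,\Gamma)$ for $a\ge2$, with $\Gamma$ positive definite. Then
\begin{equation}\label{eq:anchor}
 L(x,\Sigma)\to\sum_{a=2}^g\dist^2_\Gamma(x_a^0,K_v).
\end{equation}
Indeed, evaluating \eqref{eq:L} at the blockwise normalization of $x_1$ bounds the upper limit by the right side. The first summand is then bounded at a minimizer, which forces the minimizer to converge to $v$. Continuity gives the matching lower limit.

Take $\mu_1=v$ and $\Sigma_1=\varepsilon^2I_N$, and take $\mu_a=0$ and $\Sigma_a=\Gamma_\eta$ for $a\ge2$, where
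\begin{equation}\label{eq:thin}
 \Gamma_\eta=(1-\eta)\Gamma_0+\frac{\eta}{m+1}I_N,\qquad\Gamma_0\succeq0,\quad\ker\Gamma_0=\R v .
\end{equation}
The choice $\Gamma_0=I_N-vv^\top/q$ is radially aligned. As $\varepsilon\to0$, \eqref{eq:anchor} shows that $L$ converges to a sum of $g-1$ independent copies of $\dist^2(Z,\Gamma_\eta^{-1/2}K_v)$, with $Z\sim\mathcal N_N(0,I_N)$. As $\eta\to0$, the matrix $\eta\Gamma_\eta^{-1}$ tends to a positive multiple of $vv^\top$. Each generator $(0,\ldots,v^s,\ldots,0)$ of $K_v$ has inner product $1$ with $v$, so the angles between the generators of $\Gamma_\eta^{-1/2}K_v$ tend to zero. This cone therefore shrinks to a ray, and each summand converges in law to $\chi^2_{p+B_1}$. Their sum converges to $\Xi_0$.
\end{proof}

\begin{corollary}[Critical values]\label{cor:critical}
For $0<\alpha<1$, let $c_\alpha$ be the upper $\alpha$ point of $\Xi_0$, and let $c_\alpha^*=\inf\{x:\pi(x)\le\alpha\}$. There is a constant $C_\alpha$, not depending on $g$, $m$, or $q$, such that $\bar\pi(c_\alpha+C_\alpha)\le\alpha$. Consequently,
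\[
 c_\alpha\le c_\alpha^*\le c_\alpha+C_\alpha .
\]
\end{corollary}
\begin{proof}
The variable $\Xi_0$ is a sum of at most $2\nu$ independent terms with bounded third moments, and its variance lies between $2\nu$ and $4\nu$. By the Berry--Esseen theorem, its upper $\alpha$ and $\alpha-C\nu^{-1/2}$ points differ by a bounded amount once $\nu\ge\nu_0(\alpha)$. For these $\nu$, use the second bound in \eqref{eq:main}. Only finitely many pairs $(N,g)$ have $\nu<\nu_0(\alpha)$, and for them the first bound suffices.
\end{proof}

\begin{remark}[Strong resultants]
The proof also quantifies the return to the chi-square law. If $q=1$ and the parameter is radially aligned, then $k=0$ in \eqref{eq:count}. Each group outside $J$ adds a degree of freedom to the bound with probability at most $1/2$, and the reflection principle gives $P(a\notin J)=2\Phi(-\norm{\mu_a}_{\Sigma_a})$. Hence, in this case,
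\[
 P(L>x)\le P(\chi^2_{m(g-1)}>x)+\sum_a\Phi(-\norm{\mu_a}_{\Sigma_a}).
\]
\end{remark}

\section{Uniform Nonparametric Inference}
Fix $g,m,q$. For $\kappa<\infty$, let $\mathcal P_\kappa$ consist of all tuples $(Q_1,\ldots,Q_g)$ of distributions on $\mathcal M$ with positive-definite ambient covariances and
\[
 E\norm{Y_{a,1}-\mu_a}_{\Sigma_a}^4\le\kappa,\qquad a=1,\ldots,g.
\]
Let $\mathcal P_\kappa^0$ be the subclass satisfying \eqref{eq:null}. No lower bound is placed on resultants or covariance eigenvalues. All limits below are taken as $\min_an_a\to\infty$, with no condition on the ratios of the sample sizes.

\begin{theorem}[Uniform level and consistency]\label{thm:uniform}
Let $x>0$.
\begin{enumerate}
\item[(a)] For every $\kappa$, $\ \limsup\,\sup_{\mathcal P_\kappa^0}P(L_n>x)\le\bar\pi(x)$.
\item[(b)] For every $\delta>0$, there is a $\kappa$ with $\liminf\,\sup_{\mathcal P_\kappa^0}P(L_n>x)\ge P(\Xi_0>x)-\delta$, even if the supremum is restricted to nonfocal populations.
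\item[(c)] Along any sequence in $\mathcal P_\kappa$ for which $\Delta_n=\min_v\sum_an_a\dist^2_{\Sigma_a}(\mu_a,K_v)\to\infty$, we have $P(L_n>x)\to1$. This includes every fixed alternative with positive-definite covariances, and in particular antipodal means.
\end{enumerate}
Parts (a) and (b) also hold within the radially aligned class, with the corresponding value of $e$ from Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Take any sequence in $\mathcal P_\kappa$, and let $\zeta_n$ have blocks $\sqrt{n_a}\,\Sigma_a^{-1/2}(\bar Y_a-\mu_a)$. Lyapunov's theorem gives $\zeta_n\xrightarrow{d}Z\sim\mathcal N_{Ng}(0,I)$, and Chebyshev's inequality gives $\Sigma_a^{-1/2}S_a\Sigma_a^{-1/2}\xrightarrow{p}I_N$. Hence
\begin{equation}\label{eq:student}
 L_n=\{1+o_p(1)\}\dist^2(\zeta_n,\mathcal C_n),\qquad
 \mathcal C_n=\bigl\{\bigl(\sqrt{n_a}\,\Sigma_a^{-1/2}(\mu_a'-\mu_a)\bigr)_a:\mu'\in\mathcal C\bigr\}.
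\end{equation}
Since $\dist(\zeta_n,\mathcal C_n)\ge\Delta_n^{1/2}-\norm{\zeta_n}$, part (c) follows.

Under the null hypothesis, $\dist^2(Z,\mathcal C_n)$ has the law of the Gaussian statistic $L$ with means $\mu_a$ and covariances $\Sigma_a/n_a$. Thus Theorem~\ref{thm:main} applies to it for every $n$. Couple $\zeta_n$ and $Z$ so that $\zeta_n\to Z$ almost surely. Distance to a set is $1$-Lipschitz, so \eqref{eq:student} gives $\limsup P(L_n>x)\le\bar\pi(x')$ for every $0\le x'<x$. The function $\bar\pi$ is continuous and the sequence was arbitrary, which proves (a).

For (b), let $\mathcal U$ be uniform on $\mathcal M$ and fix $v\in\mathcal M$. The set $\{y\in\mathcal M:v^\top y=0\}$ spans $v^\perp$. Indeed, it contains all tuples of unit tangent vectors at the $v^s$, as well as the tuples obtained from these by replacing two entries by $v^s$ and $-v^t$. Choose a distribution $P_0$ on this set whose support spans $v^\perp$, and symmetrize it under $y\mapsto-y$ and under the geodesic reflection at $v$. Then $P_\eta=(1-\eta)P_0+\eta\,\mathcal U$ has mean zero and a covariance of the form \eqref{eq:thin}. Take
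\[
 Q_1=\tfrac12\delta_v+\tfrac12\mathcal U,\qquad Q_a=n_a^{-2}\delta_v+(1-n_a^{-2})P_\eta,\quad a\ge2 .
\]
These populations are nonfocal and radially aligned, and they eventually lie in $\mathcal P_\kappa^0$ for some $\kappa=\kappa(\eta)$. Replacing $Q_a$ by $P_\eta$ for $a\ge2$ changes probabilities by at most $\sum_a1/n_a$.

Because $K_v$ is a cone, $L_n$ equals the function $L$ evaluated at $(\bar Y_1,S_1/n_1)$ and at $(\sqrt{n_a}\,\bar Y_a,S_a)$ for $a\ge2$. By the central limit theorem and \eqref{eq:anchor}, it converges in law to a sum of $g-1$ independent copies of $\dist^2(Z',\Gamma_\eta^{-1/2}K_v)$, with $Z'\sim\mathcal N_N(0,I_N)$. As in Step~4 above, this law tends to that of $\Xi_0$ as $\eta\to0$. Taking $\eta$ small proves (b).
\end{proof}

\section{The Five-Group Design}
The facial study in \cite{APP} has $g=5$ and $m=3$. Table~\ref{tab:critical} lists the relevant laws for one landmark. The least favorable $5\%$ critical value of the distance statistic lies between approximately $23.9$ and $24.5$. At the conventional value $21.0$, the tail of $\Xi_0$ is about $0.10$, twice the nominal level. For both landmarks together, the pointwise limit is $\chi^2_{24}$ and Theorem~\ref{thm:main} gives the general bound $\chi^2_{30+B_2}$. Under radial alignment the exact least favorable law is $\chi^2_{28+B_4}$.

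\begin{table}[ht]
\centering
\caption{Reference laws for five groups on $\Ss^3$, with rounded upper $5\%$ points.}
\label{tab:critical}
\begin{tabular}{llr}
\toprule
Law & Role & $5\%$ point\\
\midrule
$\chi^2_{12}$ & Limit at a fixed nonfocal null & 21.0\\
$\Xi_0=\chi^2_{12+B_4}$ & Lower bound; exact under radial alignment & 23.9\\
$\Xi_1=\chi^2_{13+B_3}$ & Upper bound for all covariances & 24.5\\
$\chi^2_{16}$ & Elementary upper bound & 26.3\\
\bottomrule
\end{tabular}
\end{table}

These values describe the design and are not a reanalysis of the facial data. In that study the observed resultants are close to one, and each group has only six or seven observations. Theorem~\ref{thm:uniform} gives no guarantee at such sample sizes.

\section{Discussion}
The stopping argument explains the form of the least favorable law. A group whose radial component reaches zero is centered at the vertex of its cone. Against a direction fitted from the other groups, it contributes at most a chi-square with $N-1$ or $N$ degrees of freedom, each with probability $1/2$. A group that does not reach zero avoids this boundary effect, but it can add one curved direction to the remaining fit. Proposition~\ref{prop:chart} limits the bending in those directions to a right angle, whatever the covariances. A curved direction then costs no more than a centered group: exactly so for up to two such directions, and up to an error of order $\nu^{-1/2}$ in probability for any number.

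The results have three restrictions. For $\min(N,g)\ge4$ and arbitrary covariances, we have bounded the least favorable law on both sides but have not identified it. Extending Proposition~\ref{prop:exact} to $k'=3$ would settle $\Ss^3$ for every $g$. The finite-sample statements are Gaussian with known covariances, while the nonparametric statement is asymptotic in fixed dimension and requires positive-definite ambient covariances. Finally, for shape data, both the hypothesis and the statistic refer to the chosen signed projective frame.

\end{document}
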